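# A short proof of the global convergence of the Yamashita–Yabe trust-region SQP method without a penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem for the penalty-free trust-region SQP method of Yamashita and Yabe, under their assumptions: smooth data, compact level sets, bounded model matrices, and feasible subproblems with bounded radii. Both inner algorithms reach the accuracy required by the outer iteration in finitely many steps. The key estimate is that the relative reduction of the linearized constraint violation is at least a fixed multiple of the predicted decrease of the objective. We also treat the local rate near a regular KKT point, when the QP steps tend to zero. Two auxiliary assertions of the original paper, on a stopping test and on the local rate, fail as printed. We give counterexamples and prove corrected versions.

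## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge 0, \tag{1}$$

with smooth $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$.

Several methods for (1) avoid a penalty parameter by controlling $f$ and $\|g\|$ separately. Fletcher and Leyffer [4] use a filter. Gould and Toint [5], for equality constraints, and Kiessling, Leyffer and Vanaret [6] use a decreasing upper bound on the infeasibility. Yamashita and Yabe [10] alternate between a restoration algorithm, which enters the region $\|g\|<\delta$, and a minimization algorithm, which reduces $f$ inside it. Their main theorem [10, Theorem 3] states that the method stops or all its accumulation points are KKT points. The analyses in [5, 6] concern different algorithms, and we know of no proof for this method other than its authors'.

The work in [10] lies in the minimization algorithm. It takes four lemmas and a four-case argument over three classes of iterations. We replace these by LP duality, one estimate (Lemma 2), and one recursion for the radius. The contradiction scheme is the classical one for trust-region methods [3, Chapter 6]. The duality identity and the idea of bounding the backtracking weight from below occur in [10]. The simplification is to multiply that bound by the scaling factor of the SQP step. The step length cancels, and the predicted decrease alone then controls both $f$ and $\|g\|$.

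The main theorem is proved with no added hypothesis. Two other statements of [10] need correction.

* The inner stopping test is printed with the Euclidean norm, although the outer iteration asks for a weaker norm. With the weaker norm the inner loop is always finite. With the Euclidean norm it may be infinite, and [10, Theorem 2] then needs a bound on the multipliers.
* The local result [10, Theorem 4] is false under its projected Dennis–Moré condition. In the local setting of [10], we prove its conclusion under the unprojected condition. Under the projected condition we prove Q-superlinear convergence of the primal iterates.

Sections 2 and 3 recall the notation and the method. Section 4 contains the whole global convergence proof, and Section 5 treats the local rate. The counterexamples are in the Appendix and are not used in the proofs.

## 2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $A(x)$ for the Jacobian of $g$. For $w=(x,y,z)$, let

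$$L(w)=f(x)-y^Tg(x)-z^Tx,\qquad r(w)=\big(\nabla_xL(w),\ g(x),\ XZe\big),$$

where $XZe$ has components $x_iz_i$, and let

$$\|r(w)\|_*=\max\{\|\nabla_xL(w)\|,\ \|g(x)\|,\ \|XZe\|\}.$$

A KKT point is a zero of $r$ with $x,z\ge0$. For $x\ge 0$, define

$$\chi(x)=-\min\{\nabla f(x)^Td:\ A(x)d=0,\ x+d\ge0,\ \|d\|_\infty\le1\}\ \ge 0. \tag{2}$$

By *LP multipliers* at $x$ we mean multipliers $y$ and $z\ge 0$ of the first two constraints in (2).

## 3 Algorithm of Yamashita and Yabe

Fix $\tau,\beta,\varepsilon_0\in(0,1)$ and $\varepsilon\ge0$. Each algorithm has its own counter $k$. For a symmetric matrix $H$, let $QP(x,H,\Delta)$ be the problem

$$\text{minimize }\ \nabla f(x)^Ts+\tfrac12s^THs\quad\text{subject to}\quad g(x)+A(x)s=0,\quad x+s\ge0,\quad\|s\|_\infty\le\Delta .$$

As in [10], $\Delta$ is always chosen so that this problem is feasible.

**[Main Algorithm]** Start from $w_0$ with $x_0\ge0$ and $r(w_0)\ne0$, and repeat:

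1. Put $\delta_k=\tau\|r(w_k)\|_*$.
2. Run Restoration Algorithm from $x_k$ with $\delta=\delta_k$, obtaining $w_{k+1/2}$. If $\|r(w_{k+1/2})\|_*\le\delta_k$, take it as $w_{k+1}$ and skip Step 3.
3. Run Minimization Algorithm from $x_{k+1/2}$ with $\delta=\delta_k$ to find $w_{k+1}$ with $\|r(w_{k+1})\|_*\le\delta_k$ and $x_{k+1},z_{k+1}\ge0$.
4. Stop if $\|r(w_{k+1})\|_*\le\varepsilon$.

**[Restoration Algorithm]** Given $\delta>0$ and $x_0\ge0$, repeat:

1. Solve $QP(x_k,G_k,\Delta_k)$, obtaining $s_k$ and multipliers $y_{k+1}$ and $z_{k+1}\ge 0$.
2. Let $\alpha_k$ be the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$\|g(x_k+\alpha s_k)\|<\max\{\delta,\ (1-\varepsilon_0\alpha)\|g(x_k)\|\}. \tag{3}$$
3. Put $x_{k+1}=x_k+\alpha_ks_k$. Return $(x_{k+1},y_{k+1},z_{k+1})$ if $\|g(x_{k+1})\|<\delta$.

**[Minimization Algorithm]** Given $\delta>0$, a radius $t_0>0$, and $x_0\ge0$ with $\|g(x_0)\|<\delta$, repeat:

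1. Solve (2) at $x_k$. Let $d_k$ be the solution, and let $w_k$ consist of $x_k$ and the LP multipliers.
2. Return $w_k$ if $\|r(w_k)\|_*\le\delta$.
3. Choose a symmetric $H_k$ and put $q_k(s)=\nabla f(x_k)^Ts+\frac12s^TH_ks$. Let $u_k$ minimize $q_k(u)$ subject to $A(x_k)u=0$, $x_k+u\ge0$, $\|u\|_\infty\le t_k$. Let $s_k$ solve $QP(x_k,H_k,\Delta_k)$, where $\Delta_k\ge t_k$.
4. Put $\pi_k=-q_k(u_k)$ and $\theta_k=\min\{1,\|u_k\|_\infty/\|s_k\|_\infty\}$, with $\theta_k=1$ if $s_k=0$. Let $\rho_k$ be the first $\rho\in\{1,\beta,\beta^2,\dots\}$ for which $p=(1-\rho)u_k+\rho\theta_ks_k$ satisfies $q_k(p)\le-\pi_k/2$. Call this vector $p_k$.
5. Put $\Delta f_k=f(x_k+p_k)-f(x_k)$. Set $t_{k+1}=t_k/2$ unless
$$\|g(x_k+p_k)\|<\delta\quad\text{and}\quad\Delta f_k\le\tfrac14q_k(p_k). \tag{4}$$
If (4) holds, set $t_{k+1}=2t_k$ when $\Delta f_k\le\frac34q_k(p_k)$, and $t_{k+1}=t_k$ otherwise.
6. Set $x_{k+1}=x_k+p_k$ if $\|g(x_k+p_k)\|<\delta$ and $\Delta f_k\le0$, and $x_{k+1}=x_k$ otherwise.

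Our $t_k,u_k,p_k$ are $\Delta_{T_k},s_{T_k},s_{\rho_k}$ in [10]. Step 2 above tests exactly what Step 3 of Main Algorithm requires. In [10] it is printed as $\|r(w_k)\|\le\delta$, which we call the *Euclidean test*. Theorem 2 covers both tests.

Every trial vector $p$ in Step 4 is a convex combination of $u_k$, $s_k$ and $0$, so $x_k+p\ge0$. Also $\|p\|_\infty\le\|u_k\|_\infty\le t_k$. Throughout Minimization Algorithm, $x_k\ge0$, $\|g(x_k)\|<\delta$, and $f(x_k)$ does not increase.

## 4 Global convergence

The hypotheses are those of [10].

**Assumption G**

* (G1) $f$ and $g$ are of class $C^2$.
* (G2) For every $x_0$, the set $\{x\ge0: f(x)\le f(x_0),\ \|g(x)\|\le\delta_0\}$ is compact.
* (G3) The matrices $G_k$ and $H_k$ are bounded.
* (G4) All radii satisfy $0<t_k\le\Delta_k\le\bar\Delta$ for a constant $\bar\Delta$.

### 4.1 Global convergence of Restoration Algorithm

**Theorem 1** *Under (G1) and (G4), every line search in Restoration Algorithm is finite, and the algorithm terminates.*

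*Proof.* Since $A(x_k)s_k=-g(x_k)$ and $\|s_k\|_\infty\le\bar\Delta$, we have

$$\|g(x_k+\alpha s_k)\|=(1-\alpha)\|g(x_k)\|+o(\alpha)\qquad(\alpha\downarrow0), \tag{5}$$

uniformly for $x_k$ in a bounded set. Thus (3) holds for small $\alpha$.

Suppose that the run is infinite. Then $\|g(x_k)\|\ge\delta$ for $k\ge1$, and (3) gives

$$\varepsilon_0\delta\alpha_k\le\|g(x_k)\|-\|g(x_{k+1})\|.$$

Hence $\sum\alpha_k<\infty$, so $\{x_k\}$ is bounded and $\alpha_k\to0$. For large $k$, the trial value $\alpha=\alpha_k/\beta$ was rejected. By (3) and (5), this means $(1-\varepsilon_0)\delta\alpha\le o(\alpha)$, which is impossible. □

If one puts $\delta=0$ and $g(x_k)$ never vanishes, then $\|g(x_k)\|$ decreases. The same argument, with its limit in place of $\delta$, shows that $g(x_k)\to0$. This is the asymptotic form in [10, Theorem 1].

### 4.2 Global convergence of Minimization Algorithm

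The first lemma is LP duality.

**Lemma 1** *For $x,z\ge0$ and any $y$, we have $\chi(x)\le\|\nabla_xL(w)\|_1+x^Tz$, with equality for LP multipliers. In particular, LP multipliers satisfy*

$$\|\nabla_xL(w)\|+\|XZe\|\le\chi(x). \tag{6}$$

*Proof.* Let $d$ solve (2) and put $\nu=\nabla_xL(w)$. Then $\chi(x)=-\nu^Td-z^Td$, where $-\nu^Td\le\|\nu\|_1$ and $-z^Td\le x^Tz$. For LP multipliers, $\nu$ is the multiplier of the box constraint, and complementary slackness makes both inequalities equalities. □

Now let Assumption G hold, and fix a run with $0<\delta\le\delta_0$. Its iterates stay in a compact set by (G2). Hence there is $M>0$, independent of $k$, such that $\frac12|d_k^TH_kd_k|\le M$ and $q_k$ is $M$-Lipschitz in $\|\cdot\|_\infty$ on the box $\|s\|_\infty\le\bar\Delta$.

Write $\chi_k=\chi(x_k)$. For $0\le\lambda\le\min\{1,t_k\}$, the vector $\lambda d_k$ is feasible in the problem defining $u_k$, so

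$$\pi_k\ge\lambda\chi_k-M\lambda^2. \tag{7}$$

If $\chi_k=0$, then (6) gives $\|r(w_k)\|=\|g(x_k)\|<\delta$, and either test stops the run. Thus $\pi_k>0$ whenever Step 4 is reached.

**Lemma 2** *Step 4 is finite. With $\kappa=\beta/(4M\bar\Delta)$, its output satisfies*

$$\|g(x_k)+A(x_k)p_k\|\le(1-\kappa\pi_k)\,\delta. \tag{8}$$

*Proof.* Put $\ell=\|u_k\|_\infty$, so that $0<\pi_k\le M\ell$. A trial vector satisfies $\|p-u_k\|_\infty\le2\rho\ell$, and therefore $q_k(p)\le-\pi_k+2M\rho\ell$. It is accepted as soon as $\rho\le\pi_k/(4M\ell)$, a number smaller than one. Consequently,

$$1\ \ge\ \rho_k\theta_k\ \ge\ \frac{\beta\pi_k}{4M\ell}\cdot\frac{\ell}{\bar\Delta}\ =\ \kappa\pi_k .$$

Since $g(x_k)+A(x_k)p_k=(1-\rho_k\theta_k)g(x_k)$, this proves (8). □

**Theorem 2** *Suppose that Assumption G holds and $0<\delta\le\delta_0$. With either stopping test, Minimization Algorithm terminates or $\liminf\chi_k=0$. Consequently:*

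(i) *With the test $\|r(w_k)\|_*\le\delta$, it always terminates.*

(ii) *With the Euclidean test, an infinite run with bounded multipliers has an accumulation point $w_\infty$ satisfying $\|g(x_\infty)\|\le\delta$, $\nabla_xL(w_\infty)=0$, $X_\infty Z_\infty e=0$ and $x_\infty,z_\infty\ge0$.*

*Proof.* Suppose that the run is infinite and $\chi_k\ge\eta>0$ for all large $k$. We consider only such $k$. Take $\lambda=\gamma t_k$ in (7), where $\gamma=\min\{1,\,1/\bar\Delta,\,\eta/(2M\bar\Delta)\}$. This gives

$$\pi_k\ge ct_k,\qquad c=\gamma\eta/2 .$$

If (4) fails, the radius is halved. If (4) holds, the radius at most doubles, and $f$ decreases by at least $\pi_k/8\ge ct_k/8$. In both cases,

$$t_{k+1}\le\tfrac12t_k+\tfrac{16}{c}\big(f(x_k)-f(x_{k+1})\big).$$

The last term tends to zero, because $f(x_k)$ is monotone and bounded. Hence $t_k\to0$.

Since $\|p_k\|_\infty\le t_k$, Taylor's formula, (8) and $q_k(p_k)\le-\pi_k/2$ now give

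$$\|g(x_k+p_k)\|\le\delta-\kappa c\delta\,t_k+o(t_k),$$

$$\Delta f_k-\tfrac14q_k(p_k)=\tfrac34q_k(p_k)+o(t_k)\le-\tfrac38c\,t_k+o(t_k).$$

So (4) holds for all large $k$, and the radius is eventually never reduced. This contradicts $t_k\to0$.

Assertions (i) and (ii) follow from (6) and $\|g(x_k)\|<\delta$, along a subsequence with $\chi_k\to0$. □

Example 1 in the Appendix shows that the bound on the multipliers in (ii) cannot be dropped.

### 4.3 Global convergence of Main Algorithm

**Theorem 3** *Under Assumption G, every iteration of Main Algorithm is completed in finitely many inner steps, and*

$$\|r(w_k)\|_*\le\tau^k\|r(w_0)\|_*. \tag{9}$$

*The algorithm terminates if $\varepsilon>0$. If it does not terminate, every accumulation point of $\{w_k\}$ is a KKT point.*

*Proof.* By induction, $0<\delta_k\le\delta_0$ at every iteration performed. Theorems 1 and 2(i) therefore produce $w_{k+1}$ with $x_{k+1},z_{k+1}\ge0$ and $\|r(w_{k+1})\|_*\le\tau\|r(w_k)\|_*$. This gives (9), and continuity of $r$ gives the rest. □

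Since $\|r\|_*\le\|r\|$, estimate (9) and the conclusion on accumulation points also hold for iterates generated with the Euclidean test.

## 5 Superlinear convergence of Main Algorithm

Here $k$ counts outer iterations, and $s_k,G_k$ belong to the first QP of the $k$th call of Restoration Algorithm.

**Assumption L**

* (L1) (G1) holds, and $w_k$ converges to a KKT point $w^*$ satisfying linear independence of the active constraint gradients, strict complementarity, and the second-order sufficient condition.
* (L2) The matrices $G_k$ are bounded, $s_k\to0$, and the box constraint of the QP is eventually inactive.

The conditions on the step in (L2) are the premise stated at the start of [10, Section 5]. Put $W=\nabla_x^2L(w^*)$ and $I=\{i:x_i^*=0\}$. Let $B(x)$ consist of the rows of $A(x)$ and the unit rows indexed by $I$. Let $P_k$ be the orthogonal projector onto the null space of $B(x_k)$.

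The primal estimate below is the classical one of Boggs, Tolle and Wang [1]; see also [2, 9]. We include its proof.

**Theorem 4** *Suppose that Assumption L holds and $P_k(G_k-W)s_k=o(\|s_k\|)$. With either stopping test, the following hold.*

(i) *For large $k$, Restoration Algorithm ends after one unit step, and Minimization Algorithm is skipped or returns at its first test. Thus $x_{k+1}=x_k+s_k$. Moreover,*

$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|),\qquad\|r(w_{k+2})\|=o(\|r(w_k)\|).$$

(ii) *If also $(G_k-W)s_k=o(\|s_k\|)$, then Step 3 is eventually skipped, and $\|r(w_{k+1})\|=o(\|r(w_k)\|)$.*

*Proof.* We first recall the standard fact [7] that $r'(w^*)$ is nonsingular. If $r'(w^*)(\xi,\eta,\zeta)=0$, strict complementarity gives $B(x^*)\xi=0$ and $\zeta_i=0$ for $i\notin I$. Then $\xi^TW\xi=0$, so $\xi=0$, and linear independence gives $\eta=0$ and $\zeta=0$. Hence, near $w^*$,

$$\|w-w^*\|=O(\|r(w)\|). \tag{10}$$

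Let $\hat w=(\hat x,\hat y,\hat z)$ consist of $\hat x=x_k+s_k$ and the QP multipliers. For large $k$ we have $\hat z_i=0$ for $i\notin I$, and

$$\nabla f(x_k)+G_ks_k=B(x_k)^T(\hat y,\hat z_I).$$

Linear independence gives $\hat w\to w^*$, and strict complementarity then gives $\hat x_I=0$. By Taylor's formula,

$$r(\hat w)=\big((W-G_k)s_k,\ 0,\ 0\big)+o(\|s_k\|). \tag{11}$$

By hypothesis, $(W-G_k)s_k=B(x_k)^T\mu_k+o(\|s_k\|)$ for some $\mu_k=O(\|s_k\|)$. Adding $\mu_k$ to $(\hat y,\hat z_I)$ produces a point near $w^*$ with primal part $\hat x$ and residual $o(\|s_k\|)$. Applying (10) to this point and to $w_k$, we obtain

$$\hat x-x^*=o(\|s_k\|),\qquad\|s_k\|=O(\|x_k-x^*\|)=O(\delta_k). \tag{12}$$

Thus $g(\hat x)=o(\delta_k)$, and Restoration Algorithm returns $\hat w$. Lemma 1 with $(y^*,z^*)$ gives $\chi(\hat x)=O(\|\hat x-x^*\|)=o(\|s_k\|)$. So if Step 3 is entered, (6) shows that its first test succeeds, with residual $o(\|s_k\|)$.

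In either case $x_{k+1}=\hat x$ and $r(w_{k+1})=O(\|s_k\|)=O(\|x_k-x^*\|)$. Together with (10) and (12), this proves (i). Under the hypothesis of (ii), (11) and (12) give $r(\hat w)=o(\delta_k)$, which proves (ii). □

Part (ii) is the conclusion of [10, Theorem 4]. Example 2 shows that the projected condition implies neither of its two assertions.

## 6 Concluding remarks

Global convergence rests on estimate (8). It ensures that small steps stay in the region $\|g\|<\delta$, however close the iterate is to the boundary. The rest of the argument for Minimization Algorithm is then the same as for an unconstrained trust-region method.

Section 4 uses only continuous first derivatives, and no constraint qualification beyond the assumed feasibility of the subproblems. Theorem 1 also needs no compactness hypothesis. This matters because restoration may increase $f$, so (G2) does not by itself bound its iterates.

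## Appendix: Two examples

**Example 1 (the Euclidean test).** Write $x=(2+a,\,2+b,\,c,\,2+v)$, take $\delta=\delta_0=1$ and $\beta=1/4$, and let

$$g_1=b+a^2/6,\qquad g_2=av,\qquad f=a^2-g_1+v+v^2+\max\{c-1,0\}^3 .$$

Conditions (G1) and (G2) hold. Consider an iterate with small $a\ne0$, with $v=0$, $0\le c\le1$, $t_k=1$, and with $g_1$ equal to $h=1-a^2/6$.

The LP multipliers have $y=(-1,1/a)$, and the first component of $\nabla_xL$ is $2a$. So $\|r\|^2\ge h^2+4a^2>1$, and the Euclidean test fails.

Let $\rho$ be the power of $1/4$ in $[\,|a|,4|a|\,)$, and put

$$\sigma=a^2/(4h),\qquad\mu=1-\rho+\sigma,\qquad H_k=\operatorname{diag}(4\mu/3,0,0,0),\qquad\Delta_k=25 .$$

Both QP solutions have first component $-3a/(2\mu)$ and fourth component $0$, and $\pi_k=3a^2/(2\mu)$. Their third components do not affect the model. Choose $0$ for $u_k$ and $6h\rho/(\mu|a|)\in(5,25)$ for $s_k$. Then $\theta_k=\sigma/\rho$.

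The trial vector with weight $\rho'$ has model value

$$-\pi_k+\pi_k\rho'^2(1-\theta_k)^2+(\rho'/\rho)\,a^2/4 .$$

Weights $\rho'\ge4\rho$ are therefore rejected, and $\rho$ is accepted with $q_k(p_k)=-(5/4+O(|a|))a^2$. At the new point, $a$ is replaced by $-a/2$, and

$$g_1=(1-\sigma)h+\tfrac16(3a/2)^2=1-\tfrac16(a/2)^2,\qquad\Delta f_k=-\tfrac78a^2 .$$

The step is accepted. Since $\Delta f_k/q_k(p_k)=0.7+O(|a|)$, the radius stays $1$. Also $c$ increases by $O(a^2)$.

Starting with $c=0$ and sufficiently small $a\neq0$, we get an infinite run satisfying Assumption G. Its multiplier $1/a$ diverges, so $\{w_k\}$ has no accumulation point.

**Example 2 (the projected condition).** Let $n=m=1$, $f=(x-1)^2/2$, $g=x^2-1$ and $\varepsilon=0$. Then $w^*=(1,0,0)$, $W=1$ and $P_k=0$, so the projected condition is vacuous. Start with small $\xi_0=x_0-1>0$ and LP multipliers. For bounded $G_k$, the QP step gives

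$$\xi_{k+1}=\frac{\xi_k^2}{2x_k},\qquad\nabla_xL(\hat w)=(G_k-1)\xi_k+O(\xi_k^2),\qquad g(\hat x)=O(\xi_k^2).$$

As $\delta_k\ge2\tau\xi_k$, Restoration Algorithm always returns $\hat w$. Both choices below satisfy the hypotheses of [10, Theorem 4].

(a) Let $G_k=3$. LP multipliers make $\nabla_xL$ vanish, so by induction $\delta_k=\tau(2\xi_k+\xi_k^2)<\|r(\hat w)\|_*$. Step 3 is entered at every iteration.

(b) Let $G_k=1$ for even $k$ and $G_k=1+\tau$ for odd $k$. Then $\|r(\hat w)\|_*\le\tau\xi_k+O(\xi_k^2)<\delta_k$, so $w_{k+1}=\hat w$. For odd $k$ we have $\|r(w_k)\|=O(\xi_{k-1}^2)=O(\xi_k)$, while $\|r(w_{k+1})\|\ge\tau\xi_k/2$. The residuals do not converge Q-superlinearly.
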